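# A Corrected Convergence Theorem for Dual Methods in Incentive Problems, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet (2012) state that the value function of a concave dynamic incentive problem is the only convex fixed point of its dual Bellman operator between two bounding functions, and that value iteration converges to it geometrically. As printed, their theorem is false. I add two hypotheses on which their argument already relies: affine agent payoffs and a strictness condition on a lower bound. Counterexamples show that neither can be dropped. With them, the whole conclusion follows from the Bellman equation and one inequality, without completeness or a fixed point theorem.

*JEL codes:* C61, C73, D82.

*Keywords:* Dynamic Contracts, Duality, Value Iteration, Weighted Norms.

## 1 Introduction

Recursive Lagrangian methods turn a dynamic incentive problem into a Bellman equation whose states are accumulated multipliers. Both the multipliers and the value function $V^*$ are typically unbounded, so it is not obvious that value iteration finds $V^*$. Theorem 1 of Messner, Pavoni and Sleet (2012), henceforth MPS, addresses this question for concave problems with a Slater point and bounding functions $W<\underline V\le V^*\le\overline V$. It asserts that $V^*$ is the only convex fixed point of the dual Bellman operator $\mathscr D$ between $\underline V$ and $\overline V$. It also asserts that $d(\mathscr D^nV,V^*)\le\alpha^n d(V,V^*)$ on this class, where $\alpha<1$ and $d$ is a logarithmic metric.

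This conclusion does not follow from the hypotheses as printed. Two more are needed. First, agents' payoffs are taken to be affine. MPS use this to derive the Bellman equation, but omit it from their theorem. Second, $\mathscr D$ must raise a lower bound by a fixed fraction of its distance from $V^*$. MPS assume only $W\le\mathscr DW$, although their proof uses the strict version. I prove the full conclusion under these two additions, taking the second in a form that includes the one they use.

The proof is short because the fixed point is known in advance. Measure errors in units of $g=V^*-W$. Some multipliers make $g$ grow quickly, which is the usual obstacle to a weighted norm argument. The strictness condition says that such multipliers are correspondingly far from optimal. Their cost offsets the growth, so each iteration shrinks the weighted error by a fixed factor.

Section 2 gives the main counterexample. Sections 3 and 4 describe the problem and its Bellman operator. Section 5 proves the corrected theorem, and Section 6 verifies its hypotheses in limited commitment and hidden information models.

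### 1.1 Related literature

The recursive multiplier method is due to Marcet and Marimon (2019). MPS, adapting Rincón-Zapatero and Rodríguez-Palmero (2003), work with a metric of the type introduced by Thompson (1963). They show that $\mathscr D$ preserves a class of convex functions and that this class is complete. They then estimate the distance between the images of any two members and apply Banach's theorem. None of these four steps is used here. In particular, the two-point estimate (their Proposition 5) is bypassed and not reproved.

The need for strictness is not my discovery. Pavoni, Sleet and Messner (2018) prove a contraction theorem for a more general dual operator and, as I recall their hypothesis, require the operator to raise the lowest bound strictly. Such a condition also drives the theorem of Du (1990) on increasing concave operators; see Ren and Stachurski (2020) for its use in dynamic programming. Du's argument constructs the fixed point from two monotone Cauchy sequences, which is unnecessary here.

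The ingredients of my proof are classical. Weighted norms come from Wessels (1977). Comparing iterates with multiples of a known fixed point is a device of Krasnosel'skii (1964), and Proposition 2 below is in substance concavity of $\mathscr D$ along one line through $V^*$. The quantity $\sigma_\eta$ in its proof is the discrepancy function of Hernández-Lerma and Lasserre (1996). The closest estimate I know is Bertsekas (2017, Proposition 5.2 of the arXiv version), which treats starting points above the fixed point when an optimal policy is contractive. Piotrowski and Cavalcante (2021) use a logarithmic comparison like (10) in finite dimensions.

Multiple fixed points are familiar from the self-generating sets of Abreu, Pearce and Stacchetti (1990). Duality gaps in recursive contracts are studied by Bloise and Siconolfi (2022) and by Shen, Kübler and Zhou (2026).

## 2 A Simple Counterexample

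There is one agent and no uncertainty. The principal's payoff is zero, and both parties discount by $1/2$. The agent receives $y_t\in[0,1]$ and has continuation utility $U_t=\sum_{j\ge0}2^{-j}y_{t+j}$. No payment may exceed the discounted value of later ones:
$$-y_t+\tfrac12U_{t+1}\ge0.$$
All payoffs are linear, and every constant plan is feasible. The feasible plan $(0,1,1,\dots)$ satisfies the first constraint strictly, which is the Slater condition of MPS.

With weight $\mu\in\mathbb R$ on the agent, the optimal value is $V^*(\mu)=\sup\mu U_1=2\mu^+$, where $\mu^+=\max\{\mu,0\}$. The dual Bellman operator, defined in general in Section 4, is
$$\mathscr DV(\mu)=\inf_{\eta\ge0}\Big\{(\mu-\eta)^++\tfrac12V(\mu+\eta)\Big\}.\tag{1}$$

For every $b\in[0,2]$, the function $V_b(\mu)=b\mu^+$ is a fixed point. If $\mu\le0$, the objective in (1) is non-negative and vanishes at $\eta=0$. If $\mu>0$, it is at least $\frac b2(\mu-\eta)+\frac b2(\mu+\eta)=b\mu$, with equality at $\eta=\mu$.

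Now take $W=-1$, $\underline V=V_1$ and $\overline V=V_2=V^*$. Then
$$\mathscr DW=-\tfrac12\ge W,\qquad \mathscr D\underline V=\underline V,\qquad \mathscr D\overline V=\overline V,\qquad \underline V-W\ge1,\qquad \frac{\overline V-W}{\underline V-W}\le2.$$
These are all the conditions that MPS place on the bounds (Assumption 2 below). Yet every $V_b$ with $1\le b\le2$ is a convex fixed point between $\underline V$ and $\overline V$. Uniqueness and convergence both fail.

## 3 The incentive problem

The framework is that of MPS. Shocks $s$, agents $i$ and constraints $m=1,\dots,M$ range over finite sets. Shocks follow a Markov chain with transition probabilities $Q(s,s')>0$. (Positivity is implicit in MPS, who divide by them.) The discount factors satisfy $0\le\delta\le\beta<1$ and $\beta>0$.

A plan $y=\{y_t\}$ chooses an action $y_t(s^t)$ in a non-empty set $C(s_t)$ after each history $s^t$. Its continuation after a first shock $s$ is written $y[s]$. The payoffs of the principal and the agents are
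$$F(s,y)=\sum_{t\ge1}\beta^{t-1}E[f(s_t,y_t)\mid s_0=s],\qquad U^i(s,y)=\sum_{t\ge1}\delta^{t-1}E[u^i(s_t,y_t)\mid s_1=s].$$
Throughout, the continuations of a plan include the plan itself. Let $\Omega_0$ be the set of plans for which these series converge to real numbers at every continuation.

Given real functions $h^m$ and coefficients $q^{m,i}_{s,s'}$, define $G=(G_1,\dots,G_M)$ on $\Omega_0$ by
$$G_m(y)=\sum_s\Big[h^m(s,y_1(s))+\delta\sum_{i,s'}q^{m,i}_{s,s'}\,U^i(s',y[s])\Big].\tag{2}$$
Let $\Omega_1$ consist of the plans in $\Omega_0$ all of whose continuations satisfy $G\ge0$. Let $\Omega_2$ consist of the plans with $y[s]\in\Omega_1$ for every $s$. Thus $\Omega_1=\{y\in\Omega_2:G(y)\ge0\}$.

The next assumption collects Assumptions 3 and 4 of MPS. Their requirement that $F$ be finite is built into $\Omega_0$.

**Assumption 1 (Primitives).** *Each $C(s)$ is convex. The functions $f$, $u^i$ and $h^m$ are concave and continuous in the action, and $f$ is bounded above. Each $\sum_{i,s'}q^{m,i}_{s,s'}U^i(s',\cdot)$ is concave. The set $\Omega_1$ is non-empty, and some $y\in\Omega_2$ has $G_m(y)>0$ for all $m$.*

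Section 2 is the case of one shock, one agent and one constraint, with $f=0$, $u(a)=a$, $h(a)=-a$ and $q=1$.

## 4 The dual Bellman operator

A state is a pair $x=(s,\mu)$, where $\mu=(\mu^i_{s'})$ is an array of real weights. For agents whose coefficients factor as $q^{m,i}_{s,s'}=q^{m,i}_sQ(s,s')$, the weight does not depend on $s'$. Define
$$H(x,y)=F(s,y)+\sum_{i,s'}Q(s,s')\,\mu^i_{s'}\,U^i(s',y),\qquad V^*(x)=\sup_{y\in\Omega_1}H(x,y).\tag{3}$$

Given $x$ and a multiplier $\eta\in\mathbb R^M_+$, the current reward from action $a$ after shock $s'$ is
$$r_{s'}(a)=f(s',a)+\sum_i\mu^i_{s'}u^i(s',a)+\sum_m\frac{\eta^m\,h^m(s',a)}{Q(s,s')}.$$
The next state is $x_{s'}=(s',\mu')$, where
$$(\mu')^i_{s''}=\frac\delta\beta\Big[\mu^i_{s'}+\sum_m\frac{\eta^m\,q^{m,i}_{s',s''}}{Q(s,s')Q(s',s'')}\Big].\tag{4}$$
This does not depend on $s''$ when agent $i$'s coefficients factor. For real-valued $V$, put
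$$\nu_\eta(x)=\sum_{s'}Q(s,s')\sup_{a\in C(s')}r_{s'}(a),\qquad P_\eta V(x)=\beta\sum_{s'}Q(s,s')V(x_{s'}),$$
$$T_\eta V=\nu_\eta+P_\eta V,\qquad \mathscr DV=\inf_{\eta\in\mathbb R^M_+}T_\eta V.\tag{5}$$
Each $P_\eta$ is linear and order preserving, and $\nu_\eta$ may take the value $+\infty$.

**Proposition 1.** *Let Assumption 1 hold. If each $u^i(s,\cdot)$ is affine and $V^*$ is real-valued, then $\mathscr DV^*=V^*$.*

*Proof.* This is the usual separation argument; see Appendix A. ∎

## 5 Convergence

The following is Assumption 5 of MPS, with $W$ in place of their $\underline{\underline V}$.

**Assumption 2 (Bounds).** *There are real-valued functions $W<\underline V\le V^*\le\overline V$ with*
$$\inf(\underline V-W)>0,\qquad K:=\sup\frac{\overline V-W}{\underline V-W}<\infty,$$
*and with $W\le\mathscr DW$, $\underline V\le\mathscr D\underline V$ and $\mathscr D\overline V\le\overline V$.*

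Let $\mathscr V$ be the set of functions that are convex in $\mu$ and lie between $\underline V$ and $\overline V$. For functions strictly above $W$, let
$$d(V_1,V_2)=\sup_x\Big|\ln\frac{V_1(x)-W(x)}{V_2(x)-W(x)}\Big|.$$
This is the metric of MPS, and $d(\overline V,\underline V)=\ln K$. Write $g=V^*-W>0$.

The example in Section 2 satisfies Assumptions 1 and 2, so more is needed.

**Assumption 3 (Added hypotheses).** *(i) Each $u^i(s,\cdot)$ is affine. (ii) For some $\tau\in(0,1]$ and $\theta\in[0,1)$,*
$$V^*-\tau g\le\underline V\qquad\text{and}\qquad\mathscr D(V^*-\tau g)\ge V^*-\theta\tau g.$$

Part (ii) can be checked without knowing $V^*$. Since $g\le K(\underline V-W)$, it holds with $\tau=1$ and $\theta=1-\varepsilon/K$ whenever
$$\mathscr DW\ge W+\varepsilon(\underline V-W)\quad\text{for some }\varepsilon\in(0,1].\tag{6}$$

**Proposition 2.** *Let Assumptions 1 to 3 hold, and let $0\le a\le\tau$ and $b\ge0$. If $-ag\le V-V^*\le bg$, then*
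$$-\theta ag\le\mathscr DV-V^*\le\theta bg.$$

*Proof.* Evaluate all functions at a fixed state. Discard the multipliers with $\nu_\eta=\infty$, since they affect no infimum. Put $\sigma_\eta=T_\eta V^*-V^*$. By Proposition 1, $\inf_\eta\sigma_\eta=0$.

Assumption 3(ii) gives $V^*+\sigma_\eta-\tau P_\eta g=T_\eta(V^*-\tau g)\ge V^*-\theta\tau g$, that is,
$$P_\eta g\le\theta g+\sigma_\eta/\tau.\tag{7}$$
Now $T_\eta V-V^*=\sigma_\eta+P_\eta(V-V^*)$ lies between $\sigma_\eta-aP_\eta g$ and $\sigma_\eta+bP_\eta g$. By (7),
$$(1-a/\tau)\,\sigma_\eta-\theta ag\ \le\ T_\eta V-V^*\ \le\ (1+b/\tau)\,\sigma_\eta+\theta bg.\tag{8}$$
Both coefficients of $\sigma_\eta$ are non-negative. Take the infimum over $\eta$. ∎

It remains to express this estimate in the metric $d$.

**Theorem 1.** *Let Assumptions 1 to 3 hold. Then $V^*$ is the unique fixed point of $\mathscr D$ in $\mathscr V$. With $\alpha=\theta K/(1-\theta+\theta K)<1$, every $V\in\mathscr V$ and $n\ge1$ satisfy*
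$$d(\mathscr D^nV,V^*)\le\alpha^nd(V,V^*)\le\alpha^nd(\overline V,\underline V).\tag{9}$$

*Proof.* By (3), $V^*$ is a supremum of affine functions of $\mu$, so it lies in $\mathscr V$. It is a fixed point by Proposition 1.

Given $V\in\mathscr V$, let $[-a,b]$ be the smallest closed interval containing $0$ and the range of $(V-V^*)/g$. Then $a\le\tau$, and
$$d(V,V^*)=\max\{|\ln(1-a)|,\ |\ln(1+b)|\}\le\ln K.$$
By Proposition 2 and induction, $(\mathscr D^nV-V^*)/g$ takes values in $[-\theta^na,\theta^nb]$. Moreover,
$$|\ln(1+\theta z)|\le\alpha\,|\ln(1+z)|\qquad(-1<z\le K-1).\tag{10}$$
Indeed, both logarithms vanish at $0$, and the ratio $\theta(1+z)/(1+\theta z)$ of their derivatives is non-negative, non-decreasing and equal to $\alpha$ at $z=K-1$. Applying (10) $n$ times, starting from $z=-a$ and from $z=b$, gives (9). If $V$ is a fixed point, (9) forces $d(V,V^*)=0$. ∎

**Discussion of assumptions.** The proof uses only the ordering of the bounds and the finiteness of $K$ from Assumption 2. The inequalities $\underline V\le\mathscr D\underline V$ and $\mathscr D\overline V\le\overline V$ serve to keep the iterates between the bounds. The iterates are also convex, because $T_\eta V(s,\mu)$ is jointly convex in $(\mu,\eta)$ when $V$ is convex. They therefore remain in $\mathscr V$, although the proof does not need this.

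Assumption 3(i) is used only to obtain $\mathscr DV^*=V^*$, and it can be replaced by that equation. Appendix B shows that it cannot simply be deleted. MPS impose it in their Proposition 3. Their alternative condition there, that $V^*$ be finite only at non-negative weights, is excluded by the bound $\overline V$.

Assumption 3(ii) is the step missing from their contraction argument. The proof of their Proposition 5 treats $d(\mathscr DV,\mathscr DW)$ as finite for $V\in\mathscr V$. At $V=V^*$ this says that $\mathscr DW-W$ is at least a positive multiple of $g$, which is Assumption 3(ii) with $\tau=1$. In Section 2, however, $\mathscr DW-W=1/2$ while $g$ is unbounded.

The conclusion can hold without Assumption 3(ii), for example when $\mathscr V$ is a singleton. But the assumption is exactly what is required for (9) to hold on the ball around $V^*$ that (9) uses to contain $\mathscr V$.

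**Proposition 3.** *Let Assumptions 1, 2 and 3(i) hold, with $K>1$. Let $\mathscr B=\{V>W:d(V,V^*)\le\ln K\}$. Then (9) holds on all of $\mathscr B$ for some $\alpha\in[0,1)$ if and only if Assumption 3(ii) holds with $\tau=1-1/K$.*

*Proof.* See Appendix A. ∎

## 6 Applications

Suitable bounds can be built from one plan whose constraints are slack after every history.

**Proposition 4.** *Let Assumption 1 hold, with each $u^i$ affine and bounded. Suppose that some plan in $\Omega_1$ has a finite set $\mathscr P$ of continuations, and that every $G_m$ is positive on $\mathscr P$. Put $w(s,\mu)=1+\|\mu\|_\infty$. Then, for all small $\rho>0$, Assumptions 2 and 3 hold with*
$$\underline V=\max_{y\in\mathscr P}H(\cdot,y),\qquad\overline V=\sup_{y\in\Omega_0}H(\cdot,y),\qquad W=\underline V-\rho w.$$

*Proof.* See Appendix A. ∎

The models below are those studied by MPS. The lower bounds supplied by Proposition 4 differ from theirs, so the class $\mathscr V$ and the metric $d$ differ as well.

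**Example 1 (One sided limited commitment).** Let $v:\mathbb R_+\to\mathbb R$ be continuous, increasing and strictly concave. The endowment is $\omega(s)$, and the agent's outside option has flow value $b(s)$. The action is utility net of this option. Thus $\delta=\beta$, $u(s,a)=a$, and
$$C(s)=[v(0)-b(s),\,v(\omega(s))-b(s)],\qquad f(s,a)=v\big(\omega(s)-v^{-1}(a+b(s))\big).$$
The constraints require net lifetime utility to be non-negative after each shock.

Suppose that $v(0)\le b(s)<v(\omega(s))$ for all $s$. For small $\gamma>0$, the constant plan $y_t=\gamma$ is feasible and has $G_m=\gamma/(1-\beta)>0$. Proposition 4 and Theorem 1 apply.

**Example 2 (Hidden information, i.i.d. or Markov shocks).** Shocks are the integers $1,\dots,S$, actions lie in a bounded interval with non-empty interior, $u(s,a)=sa$ and $\delta>0$. The function $f$ is as in Assumption 1. For each $s\ne\hat s$, a constraint requires type $s$ to prefer reporting $s$ to reporting $\hat s$.

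Let $\bar s$ be the stationary mean of the shock and let $e_k(s)=E[s_{t+k}\mid s_t=s]$. Since $Q>0$, we have $e_k(s)\to\bar s$. For an interior action $y^\circ$, consider the plan
$$y_t=y^\circ+\xi\Big(s_t-\frac{s_{t-k}^2}{2\delta^k\bar s}\Big),$$
where $s_{t-k}$ is read as $0$ when $t\le k$. This plan has finitely many continuations. After any history, the gain to type $s$ from reporting $s$ instead of $\hat s$ is
$$\xi\Big[s(s-\hat s)-(s^2-\hat s^2)\frac{e_k(s)}{2\bar s}\Big].$$
The bracket tends to $(s-\hat s)^2/2>0$ as $k\to\infty$. Choose $k$ large, and then choose $\xi>0$ small enough to keep the actions in the interval. Proposition 4 and Theorem 1 apply.

# Appendices

## A Proofs

*Proof of Proposition 1.* Fix $x=(s,\mu)$. Split the first period off the series for $F$ and $U^i$, and use (2) and (4). For $y\in\Omega_0$ this gives
$$H(x,y)+\eta\cdot G(y)=\sum_{s'}Q(s,s')\big[r_{s'}(y_1(s'))+\beta H(x_{s'},y[s'])\big].\tag{11}$$
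A plan in $\Omega_2$ is a free choice, for each $s'$, of an action in $C(s')$ and a continuation in $\Omega_1$. Hence
$$T_\eta V^*(x)=\sup_{y\in\Omega_2}\{H(x,y)+\eta\cdot G(y)\}.$$
Restricting the supremum to $\Omega_1$ shows that $T_\eta V^*(x)\ge V^*(x)$ for every $\eta\ge0$.

The reverse inequality, for one $\eta$, is the standard multiplier argument (Luenberger, 1969, Chapter 8). The $u^i$ are affine and $f$ is concave and bounded above, so $\Omega_0$ is convex and $H(x,\cdot)$ and $G$ are concave on it. Thus $\Omega_2$ is convex, and so is
$$A=\{(z,c)\in\mathbb R^M\times\mathbb R:\ z\le G(y)\text{ and }c<H(x,y)-V^*(x)\text{ for some }y\in\Omega_2\}.$$
By the definition of $V^*$, this set omits the origin. So some $(\eta,\lambda)\ne0$ satisfies $\eta\cdot z+\lambda c\le0$ on $A$. Lowering coordinates keeps a point in $A$, so $\eta\ge0$ and $\lambda\ge0$. It follows that
$$\eta\cdot G(y)+\lambda\,[H(x,y)-V^*(x)]\le0\qquad(y\in\Omega_2).$$
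The Slater plan rules out $\lambda=0$. Normalizing to $\lambda=1$ gives $T_\eta V^*(x)\le V^*(x)$. ∎

*Proof of Proposition 3.* Let $\tau=1-1/K$. Every $V\in\mathscr B$ has $a\le\tau$ and $d(V,V^*)\le\ln K$. The proof of (9) uses nothing else about $V$, which gives sufficiency.

Conversely, $Z=V^*-\tau g=W+g/K$ is the least element of $\mathscr B$, so $Z\le\underline V$. Applying (9) to $Z$ with $n=1$ gives $\mathscr DZ\ge W+K^{-\alpha}g$. This is Assumption 3(ii) with $\theta=(1-K^{-\alpha})/(1-K^{-1})<1$. ∎

*Proof of Proposition 4.* There is a constant $c_0$ such that $H(\cdot,y)\le c_0w$ for $y\in\Omega_0$ and $H(\cdot,y)\ge-c_0w$ for $y\in\mathscr P$. Since $\mathscr P\subset\Omega_1\subset\Omega_0$, the bounds are real-valued and correctly ordered. Also $\underline V-W\ge\rho$ and $K\le1+2c_0/\rho$.

Taking the supremum over $\Omega_0$ in (11) with $\eta=0$ gives $T_0\overline V=\overline V$. Hence $\mathscr D\overline V\le\overline V$.

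Let $\gamma>0$ be the least value of any $G_m$ on $\mathscr P$. Since $\mathscr P$ is closed under continuation, (11) gives
$$T_\eta\underline V\ge\underline V+\gamma\|\eta\|_1.$$
In particular, $\mathscr D\underline V\ge\underline V$. By (4) and $\delta\le\beta$, there is a constant $c_1$ with $P_\eta w\le\beta w+c_1\|\eta\|_1$. If $\rho c_1\le\gamma$, then for every $\eta$,
$$T_\eta W=T_\eta\underline V-\rho P_\eta w\ge\underline V-\beta\rho w=W+(1-\beta)(\underline V-W).$$
Thus (6) holds with $\varepsilon=1-\beta$. This gives both $W\le\mathscr DW$ and Assumption 3(ii). ∎

## B A Second Counterexample

Theorem 1 fails if Assumption 3(i) is deleted. Take one shock, one agent and one constraint, with
$$\beta=\delta=\tfrac12,\qquad C=[0,1],\qquad f=0,\qquad u(a)=-a^2,\qquad h(a)=\tfrac12-a,\qquad q=0.$$
Assumption 1 holds. The constraints say that $y_t\le1/2$, so $V^*(\mu)=\mu^-/2$, where $\mu^-=\max\{-\mu,0\}$.

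The weight never changes. The reward $\nu_\eta(\mu)$ equals $\eta/2$ for $\mu\ge0$ and $\max\{\eta/2,\ \mu^--\eta/2\}$ for $\mu<0$. Hence
$$\mathscr DV(\mu)=\tfrac12\mu^-+\tfrac12V(\mu).$$
The bounds $W=-1-\mu^-$, $\underline V=0$ and $\overline V=\mu^-$ satisfy Assumption 2, and they satisfy (6) with $\varepsilon=1/2$. But $\mathscr DV^*=\frac34\mu^-\ne V^*$.

## References

Abreu, D., D. Pearce and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica 58*, 1041–1063.

Bertsekas, D. (2017). Regular policies in abstract dynamic programming. *SIAM Journal on Optimization 27*, 1694–1727. arXiv:1609.03115.

Bloise, G. and P. Siconolfi (2022). A Negishi approach to recursive contracts. *Econometrica 90*, 2821–2855.

Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis 38*, 1–20.

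Hernández-Lerma, O. and J. Lasserre (1996). *Discrete-Time Markov Control Processes*. Springer.

Krasnosel'skii, M. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

Luenberger, D. (1969). *Optimization by Vector Space Methods*. Wiley.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

Messner, M., N. Pavoni and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466, July version.

Pavoni, N., C. Sleet and M. Messner (2018). The dual approach to recursive optimization: theory and examples. *Econometrica 86*, 133–172.

Piotrowski, T. and R. Cavalcante (2021). The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists. arXiv:2110.11055.

Ren, G. and J. Stachurski (2020). Dynamic programming with recursive preferences: optimality and applications. arXiv:1812.05748.

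Rincón-Zapatero, J. and C. Rodríguez-Palmero (2003). Existence and uniqueness of solutions to the Bellman equation in the unbounded case. *Econometrica 71*, 1519–1555.

Shen, C., F. Kübler and Z. Zhou (2026). Recursive contracts in non-convex environments. arXiv:2511.20303.

Thompson, A. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society 14*, 438–443.

Wessels, J. (1977). Markov programming by successive approximations with respect to weighted supremum norms. *Journal of Mathematical Analysis and Applications 58*, 326–335.
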